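# Completing Random Tensor Trains of High Order and High Rank from Nearly Linearly Many Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor train of order $N$, side length $d$ and rank $r$ has about $Ndr^2$ parameters, and gradient descent on its factors has local guarantees that are polynomial in $N$. For completion from uniformly random entries, however, published polynomial-time guarantees need about $d^{N/2}$ observations once the rank exceeds one. This is commonly attributed to a computational barrier.

We show that there is no such barrier for random tensor trains, even when the order and the rank both grow polynomially with $d$. If the factors are Gaussian, or uniform on their Stiefel manifolds, and $d\ge \mathrm{poly}(N,r)$, then $d\cdot\mathrm{poly}(N,r,\log d)$ uniformly random entries suffice for exact completion in time $\mathrm{poly}(N,r,d)$. All exponents are universal constants. The algorithm computes every slice of every factor, up to a scalar, from the logarithms of the observed magnitudes. It then finds the signs by elimination over $\mathbb F_2$ and finishes with gradient descent on the factors.

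## 1 Introduction

Tensor completion asks for all $d^N$ entries of a structured tensor, given a few of them at uniformly random positions. At high order, a useful guarantee must avoid exponential dependence on $N$ in both the sample size and the running time.

**Tensor train (TT) decomposition.** A TT format tensor $\mathcal X=[X_1,\dots,X_N]$ has entries
$$\mathcal X(s_1,\dots,s_N)=X_1(s_1)\cdots X_N(s_N),\qquad s_n\in[d],$$
with *slices* $X_n(s)\in\mathbb R^{r_{n-1}\times r_n}$ and $r_0=r_N=1$ [1]. Stacking the $d$ slices of $X_n$ vertically gives its left unfolding $L(X_n)$. The index shared by $X_n$ and $X_{n+1}$ is called *bond* $n$. We take $N\ge3$ and $r_1=\dots=r_{N-1}=r\ge2$.

**Factorization approach.** One can fit the factors directly by a local method. Qin, Wakin and Zhu [2] prove linear convergence of this approach under a regularity condition on the loss. Their basin of attraction and their rate depend polynomially on $N$.

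**Limitation of existing works.** For completion, this scalability is lost in two places. (i) The initialization used in [2], due to Cai, Li and Xia [3], requires about $d^{N/2}$ entries. (ii) The regularity condition is also obtained at that sample size. Barak and Moitra [4] connect the exponent $N/2$, for noisy completion, to the refutation of random constraint satisfaction problems. It is natural to ask whether exact completion of a typical tensor train is equally expensive.

### 1.1 Our contribution

**Theorem 1 (informal version).** *Let $d\ge\mathrm{poly}(N,r)$. With high probability, a tensor train with independent Gaussian factors can be completed to any accuracy from $d\cdot \mathrm{poly}(N,r,\log d)$ uniformly random entries, in polynomial time.*

In particular, for every $a>0$ there is $c>0$ such that $d^{1+a}$ entries suffice for all $N,r\le d^c$ and large $d$. The linear dependence on $d$ cannot be improved, by counting parameters. Theorem 2 gives the formal statement, which also allows small adversarial perturbations of the factors and the observations.

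Averaging the entries over any one mode nearly cancels the signal. Their squares do not cancel, but the kurtosis of an entry is $3(1+2/r)^{N-1}$. We therefore work with $\log|\mathcal X|$, which is well concentrated but no longer has low rank. The proof rests on three facts.

- The average of $\log|\mathcal X|$ over all but two adjacent modes has a spectral gap, uniformly in $N$ and $r$. Its leading singular vectors provide coordinates on the bond between these modes.
- In those coordinates, each slice is proportional to the top eigenvector of an observable $r^2\times r^2$ matrix. This computation is local, so errors are not amplified along the train. It involves no search over $\mathbb R^r$, which keeps the cost polynomial in the rank.
- A loss that measures the *relative* error of each entry is well conditioned near the solution, with nearly linearly many samples.

### 1.2 Related work

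Spectral, semidefinite and nonconvex methods complete incoherent tensors from about $d^{N/2}$ uniform entries [3–7]. Hamaguchi and Tanigawa [8] prove that about $d\log d$ entries determine a generic tensor of fixed CP rank, without an efficient algorithm. Efficient methods with nearly linear sample size are known under designed sampling [9, 10], or with side information that makes two-mode contractions informative [11].

The closest result under uniform sampling concerns rank one. There, logarithms and signs turn completion into linear systems over $\mathbb R$ and $\mathbb F_2$ [12, 13]. Luo, Ma, Stephan and Zhu [10] note that these techniques do not extend beyond the noiseless rank-one case. Our Step 3 is essentially that rank-one method, and Steps 1 and 2 reduce rank $r$ to it.

| Work | Tensor | Sampling | Dependence on $d$, up to logarithms | Polynomial time |
|---|---|---|---|---|
| [3] | incoherent TT | uniform | $d^{N/2}$ | for fixed $N$ |
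| [8] | generic, fixed CP rank | uniform | $d$ | no algorithm |
| [10] | incoherent | designed | $d$ | for fixed $N$ |
| [12] | rank one | uniform | $d$ | yes |
| This paper | random TT, $N,r\le d^c$ | uniform | $d$ | jointly in $N,r,d$ |

Several other ingredients have precedents. Nonlinear preprocessing before a spectral step is standard in phase retrieval [14]. Adjacent pairs and triples are the basic statistics in spectral learning of hidden Markov models [15]. Harmonic eigenspaces of a kernel matrix recover latent positions in [16]. We also use the Peirce decomposition of a Jordan algebra [17] and the TT gauge condition of [18].

**Notation.** Put $W=Nr\log d$. We write $a\lesssim b$ if $a\le W^cb$ for a universal constant $c$, and $O_W(b)$ for an object of norm $\lesssim b$. For matrices, $\|\cdot\|$ is the spectral norm. Uniform averages over $s\in[d]$ and $\omega\in[d]^N$ are written $\mathbb E_s$ and $\mathbb E_\omega$. We let $M_{a:c}=M_a\cdots M_c$, with empty products equal to the identity. Unless defined otherwise, $u$ and $v$ are independent uniform unit vectors.

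The space of traceless symmetric $r\times r$ matrices is $\mathbb S_0$, and $D=\dim\mathbb S_0$. Finally,
$$Y(x)=\frac{xx^\top}{\|x\|^2}-\frac Ir\in\mathbb S_0,\qquad \kappa=\frac2{r(r+2)},$$
so that $Y(u)$ has mean zero and covariance $\kappa I$ on $\mathbb S_0$.

## 2 Global Recovery from Uniformly Random Entries

### 2.1 Model

Let the matrices $G_n(s)\in\mathbb R^{r_{n-1}\times r_n}$ have independent $\mathcal N(0,1)$ entries. The target $\mathcal X^\star=[X_1^\star,\dots,X_N^\star]$ and the observable values $y_\omega$ satisfy
$$\|X_n^\star(s)-G_n(s)\|_F\le\eta\|G_n(s)\|_F,\qquad y_\omega=\mathcal X^\star(\omega)(1+\xi_\omega),\quad|\xi_\omega|\le\sigma. \tag{1}$$
Both perturbations may depend arbitrarily on $G$, but are fixed before sampling. We observe $y_\omega$ on four batches of $m$ independent uniform positions, one batch for each step of the algorithm.

Let $\varepsilon=W^{-c_0}$, where the universal constant $c_0$ is chosen last. The exponents hidden in $\lesssim$ never depend on $c_0$. We assume
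$$d\ge\varepsilon^{-8},\qquad m=\lceil d\varepsilon^{-2}\rceil,\qquad \eta\le\varepsilon^5,\qquad\sigma\le\varepsilon. \tag{2}$$
"With high probability" means with probability $1-O(d^{-2})$.

Write $G_\omega=(G_1(\omega_1),\dots,G_N(\omega_N))$ and $\bar G_n(s)=G_n(s)/\|G_n(s)\|_F$. Let $\Gamma=(\Gamma_1,\dots,\Gamma_N)$ be fresh Gaussian matrices of the same sizes. Let $z_\omega$ be $\log|y_\omega|$ clipped to $[-W^3,W^3]$.

### 2.2 Regular entries

Most entries are stable under small relative changes of the slices, although their magnitudes vary widely.

**Definition 1 (Regularity).** A sequence of at most $N$ nonzero matrices of compatible sizes is *$K$-regular* if, for all $a\le n\le c$,
$$\|M_{a:n-1}\|\,\|M_n\|_F\,\|M_{n+1:c}\|\le K\|M_{a:c}\|.$$

This property is unchanged when the matrices are multiplied by nonzero scalars.

**Lemma 1.** *(a) Suppose that $M$ is $K$-regular, $\|M_n'-M_n\|_F\le\zeta\|M_n\|_F$ for all $n$, and $NK\zeta\le1/20$. Then $M'$ is $2K$-regular, and $\|M'_{a:c}-M_{a:c}\|\le2NK\zeta\|M_{a:c}\|$ for all $a\le c$.*

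*(b) For all $k$ and $M\neq0$, we have $\mathbb P(\Gamma\text{ is not }K\text{-regular}\mid\Gamma_k=M)\lesssim K^{-1/2}$.*

The proof is given in Appendix A.

### 2.3 Spectral initialization

For a nonzero $p\times r$ matrix $M$ with $p\in\{1,r\}$, let $\Phi(M)=\mathbb E_uY(M^\top u)$. If $M$ is Gaussian, rotation invariance shows that $\Phi(M)$ has mean zero and covariance $\gamma_p\kappa I$. Here $\gamma_1=1$, and Appendix B shows that $\gamma_r\ge1/(r+2)$. We treat $\gamma_r$ as known, since simulation gives it to accuracy $\varepsilon$. The *features* of bond $n$ are
$$\alpha_n(s)=\Phi(G_n(s))/\gamma_{r_{n-1}},\qquad \beta_n(s)=\Phi(G_{n+1}(s)^\top)/\gamma_{r_{n+1}}.$$

**Step 1: bond features.** For each $n<N$, form the $d\times d$ matrix
$$A_n=\frac dm\sum_{\omega}z_\omega\,e_{\omega_n}e_{\omega_{n+1}}^\top.$$
Center its rows and columns, and compute its $D$ leading pairs of singular vectors. Convert these to elements of $\mathbb S_0$ by the procedure in Appendix B.

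**Lemma 2.** *With high probability, Step 1 returns $\hat\alpha_n(s),\hat\beta_n(s)\in\mathbb S_0$ of norm $\lesssim1$ such that, for some orthogonal matrices $O_n$,*
$$\mathbb E_s\|\hat\alpha_n(s)-O_n\alpha_n(s)O_n^\top\|_F^2+\mathbb E_s\|\hat\beta_n(s)-O_n\beta_n(s)O_n^\top\|_F^2\lesssim\varepsilon^2.$$

The proof is given in Appendix B. The $O_n$ express the usual rotation ambiguity $X_n(s)\mapsto O_{n-1}X_n(s)O_n^\top$. All later steps commute with these rotations, so the analysis may take $O_n=I$.

**Step 2: directions of the slices.** Regard $A\otimes B$ as the quadratic form $Z\mapsto\operatorname{tr}(Z^\top AZB)$ on $r\times r$ matrices, and put
$$\Theta(\alpha,\beta)=(\alpha+I/r)\otimes\beta+\alpha\otimes(\beta+I/r).$$
For $1<n<N$, let $U_n(s)$ be a top unit eigenvector of
$$\hat H_n(s)=\frac dm\sum_{\omega:\,\omega_n=s}z_\omega\,\Theta\big(\hat\alpha_{n-1}(\omega_{n-1}),\hat\beta_n(\omega_{n+1})\big).$$
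For $n=1$ replace $\Theta$ by $\hat\beta_1(\omega_2)$, and for $n=N$ replace it by $\hat\alpha_{N-1}(\omega_{N-1})$.

**Lemma 3.** *With high probability, $\min_\pm\|U_n(s)\pm\bar G_n(s)\|_F\lesssim\varepsilon$ for every $n$ and $s$.*

The proof is given in Appendix C. Only one scalar per slice is now unknown.

**Step 3: signs and norms.** Accept $\omega$ if $(U_n(\omega_n))_n$ is $2\varepsilon^{-1/2}$-regular, and let $x_\omega=y_\omega/(U_1(\omega_1)\cdots U_N(\omega_N))$. By elimination over $\mathbb F_2$, find signs $\hat\epsilon_n(s)$ such that
$$\prod_n\hat\epsilon_n(\omega_n)=\operatorname{sign}x_\omega\quad\text{for all accepted samples}. \tag{3}$$
Let $h_n(s)$ be $d/m$ times the sum of $\log|x_\omega|$ over the accepted samples with $\omega_n=s$. Set
$$\theta^{(0)}_n(s)=\hat\epsilon_n(s)U_n(s),\qquad \tau_n(s)=\exp\big(h_n(s)-\mathbb E_{s'}h_n(s')+\mathbb E\log\|\Gamma_n\|_F\big).$$

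**Lemma 4.** *With high probability, after changing the signs of some $O_n$, all $n$ and $s$ satisfy*
$$\|\theta_n^{(0)}(s)-\bar G_n(s)\|_F\lesssim\varepsilon,\qquad \big|\tau_n(s)/\|G_n(s)\|_F-1\big|\lesssim\varepsilon^{1/4}.$$

The proof is given in Appendix D.

### 2.4 Convergence analysis

For factors $\theta$, write $\theta(\omega)=\theta_1(\omega_1)\cdots\theta_N(\omega_N)$ and $\|\theta\|^2=\sum_n\mathbb E_s\|\theta_n(s)\|_F^2$. Let $[\tau\theta]$ be the tensor train with slices $\tau_n(s)\theta_n(s)$. The parameters $K_0$ and $b$ below are fixed in Lemma 5.

**Step 4: gradient descent.** Let $\Omega$ consist of the samples at which $(\theta_n^{(0)}(\omega_n))_n$ is $2K_0$-regular. With $\bar y_\omega=y_\omega/\prod_n\tau_n(\omega_n)$, define
$$F(\theta)=\left(\Big(\frac{\theta(\omega)-\bar y_\omega}{\sqrt m\,\theta^{(0)}(\omega)}\Big)_{\omega\in\Omega},\ \Big(\mathbb E_s\,\theta_n^{(0)}(s)^\top\big(\theta_n(s)-\theta_n^{(0)}(s)\big)\Big)_{n<N}\right).$$
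The first block measures relative errors, and the second fixes a basis on each bond. Put $\rho=1/(10b^4)$ and
$$\mathcal B=\{\theta:\|\theta_n(s)-\theta^{(0)}_n(s)\|_F\le\rho\text{ for all }n,s\}.$$
We run projected gradient descent on $\frac12\|F\|^2$:
$$\theta^{(t+1)}=\mathcal P_{\mathcal B}\big(\theta^{(t)}-b^{-2}F'(\theta^{(t)})^*F(\theta^{(t)})\big),\qquad \mathcal X^{(t)}=[\tau\theta^{(t)}].$$

**Lemma 5.** *There are powers $K_0$ and $b\ge W$ of $W$, with universal exponents independent of $c_0$, such that with high probability:*

*(a) some $\theta^\star\in\mathcal B$ satisfies $[\tau\theta^\star]=\mathcal X^\star$ and $\|F(\theta^\star)\|\le2\sigma$;*

*(b) some linear map $J$ satisfies $b^{-1}\|\delta\|\le\|J\delta\|\le b\|\delta\|$ for all $\delta$, and $\|F'(\theta)-J\|\le b\rho$ for all $\theta\in\mathcal B$.*

The proof is given in Appendix E. For $\theta\in\mathcal B$, write $F(\theta)=F(\theta^\star)+\bar J(\theta-\theta^\star)$, where $\bar J$ is the mean of $F'$ on the segment from $\theta^\star$ to $\theta$. By (b),
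$$\|F'(\theta)^*\bar J-J^*J\|\le3b^2\rho\le\frac1{2b^2}.$$
Projection onto the convex set $\mathcal B$ is nonexpansive. Hence
$$\|\theta^{(t+1)}-\theta^\star\|\le\Big(1-\frac1{2b^4}\Big)\|\theta^{(t)}-\theta^\star\|+\frac{4\sigma}b. \tag{4}$$

It remains to pass from factors to tensors. The Frobenius norm of a tensor train lies between the product of the smallest and the product of the largest singular values of its left unfoldings. For $\theta\in\mathcal B$, the slices of $\tau\theta$ are within relative distance $4\rho$ of those of $G$. By (5) below, the singular values of $L(\tau_n\theta_n)/\sqrt{dr_{n-1}}$ therefore lie in $[1-1/N,1+1/N]$, and $\tau_n(s)\le2W$. Replacing one factor at a time gives
$$\|[\tau\theta]-\mathcal X^\star\|_F\le22W^2\|\theta-\theta^\star\|\,\|\mathcal X^\star\|_F.$$
Combining this with (4) and $\|\theta^{(0)}-\theta^\star\|\le\sqrt N\rho$ proves the error bound in our main result.

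**Theorem 2.** *There is a universal constant $C$ with the following property. Let $N\ge3$, $r\ge2$, $W=Nr\log d$ and $d\ge W^C$, with $d\ge2$, and assume (1) with $\eta,\sigma\le W^{-C}$. Steps 1–4 use at most $W^Cd$ uniformly random entries. With probability at least $1-1/d$ over $G$, the samples and the algorithm's random choices,*
$$\|\mathcal X^{(t)}-\mathcal X^\star\|_F\le\big((1-W^{-C})^t+W^C\sigma\big)\|\mathcal X^\star\|_F\qquad\text{for all }t\ge0.$$
*Initialization takes at most $W^Cd^3$ arithmetic operations, and each iteration takes at most $W^Cd$.*

The cost of initialization is dominated by $N-1$ singular value decompositions of size $d$ and by one linear system with $Nd$ unknowns. When $\sigma=0$, the iterates converge to $\mathcal X^\star$ itself, using one fixed set of observations.

## 3 Application to Left-Orthogonal Factors

The factorization approach of [2] optimizes over factors whose left unfoldings have orthonormal columns. The natural random target in that setting is a uniform point of the product of these Stiefel manifolds.

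**Theorem 3.** *Let $L(X_1^\star),\dots,L(X_N^\star)$ be independent and uniform on their Stiefel manifolds, so that $\|\mathcal X^\star\|_F=1$. If $d\ge W^{4C}$ and $\sigma\le W^{-C}$, the conclusions of Theorem 2 hold.*

*Proof.* We may realize the factors as $X_n^\star(s)=G_n(s)\big(L(G_n)^\top L(G_n)\big)^{-1/2}$. By (5), the slices $\sqrt{dr_{n-1}}\,X_n^\star(s)$ satisfy (1) with $\eta\le2d^{-1/3}\le W^{-C}$. Multiply the observations by the known number $\prod_n\sqrt{dr_{n-1}}$ and apply Theorem 2. ∎

## 4 Conclusion

Random tensor trains can be completed from a number of uniform entries that is nearly linear in the side length, at a cost polynomial in both order and rank. The result has three limitations. It needs nearly Gaussian factors with equal ranks and $d\ge\mathrm{poly}(N,r)$. The exponent $C$ is large, and we have not optimized it. The noise must be small relative to each entry, because (3) does not tolerate wrong signs, so the conjectured hardness of noisy completion [4] is not contradicted. We leave open the optimal dependence on $r$ and the case of bounded $d$ with growing rank.

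## Appendix A: Technical tools used in the proofs

We use three standard results.

- **Matrix Bernstein inequality** [19]. Let $S_j$ be independent centered matrices with at most $q$ rows and columns. Suppose $\|S_j\|\le a$, and both $\sum\mathbb ES_jS_j^\top$ and $\sum\mathbb ES_j^\top S_j$ have norm at most $\nu$. Then $\mathbb P(\|\sum S_j\|\ge t)\le2q\exp(-t^2/(2\nu+2at/3))$.
- **Hoeffding's inequality in Hilbert space** [20]. The mean of $d$ i.i.d. vectors of norm at most one is within $t$ of its expectation, except with probability $2e^{-dt^2/8}$.
- **Subspace perturbation** [21]. Suppose a group of singular values, or of eigenvalues of a symmetric matrix, is separated from the rest by $g$. A perturbation of norm $t\le g/4$ changes the corresponding projectors by $O(t/g)$.

Bernstein's inequality gives the following *sampling bounds* for any $f=O_W(1)$ fixed before a batch is drawn. With high probability,
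$$\frac dm\sum_{\omega:\,\omega_n=s}f(\omega)=\mathbb E_\omega[f\mid\omega_n=s]+O_W(\varepsilon)\quad\text{for all }n,s.$$
For scalar $f$, the matrix $\frac dm\sum_\omega f(\omega)e_{\omega_n}e_{\omega_{n+1}}^\top$ is also within $O_W(\varepsilon)$ of its mean in spectral norm. In both cases $a,\nu\lesssim d/m\le\varepsilon^2$.

**Lemma 6.** *Let $|f|\le1$ be a fixed measurable function, and let $I\subset[N]$ with $|I|\le2$. Except with probability $2d^2\exp(-d^{1/3}/2)$,*
$$\big|\mathbb E_\omega[f(G_\omega)\mid\omega_I=s]-\mathbb E[f(\Gamma)\mid\Gamma_I=G_I(s)]\big|\le d^{-1/3}\quad\text{for all }s\in[d]^I.$$

*Proof.* We use Hoeffding's argument for U-statistics [22]. Condition on the factors indexed by $I$. For fixed shifts $(h_k)_{k\notin I}$, the $d$ positions $\omega_k=h_k+j \bmod d$, $j\in[d]$, use disjoint slices outside $I$. The mean of $f$ over them is a mean of $d$ i.i.d. variables. The first conditional expectation is the average of these means over all shifts. By Jensen's inequality it satisfies the same bound on its moment generating function, and hence the tail bound $2e^{-dt^2/2}$. Take a union bound over $s$. ∎

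We apply Lemma 6 to $O_W(1)$ functions in total.

**Proof of Lemma 1.** (a) Expand $M'_{a:c}$ in the differences $M_n'-M_n$. By $j$ applications of regularity, a term with $j$ differences has norm at most $(K\zeta)^j\|M_{a:c}\|$. The relative error is thus at most $(1+K\zeta)^N-1\le2NK\zeta\le0.1$. The regularity constant grows by a factor of at most $1.1^3/0.9<2$.

(b) Fix $a\le n\le c$. Let $u$ be a top right singular vector of $\Gamma_{a:n-1}$, and $v$ a top left singular vector of $\Gamma_{n+1:c}$. Then
$$\|\Gamma_{a:c}\|\ge\|\Gamma_{a:n-1}\|\,|u^\top\Gamma_nv|\,\|\Gamma_{n+1:c}\|.$$
In computing the law of $|u^\top\Gamma_nv|/\|\Gamma_n\|_F$, we may take $u,v$ uniform and independent of each other and of $\Gamma_n$. For $n\ne k$ this follows from the rotation invariance of $\Gamma_n$. For $n=k$ it follows from that of the two adjacent products, with any unit vector allowed for an empty product.

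If $\|M\|_F=1$, then $|u^\top Mv|$ is at least $r^{-1/2}$ times a product of two variables, each distributed as the absolute value of a coordinate of a uniform unit vector. Hence $\mathbb P(|u^\top Mv|<1/K)\lesssim K^{-1/2}$. Sum over the at most $N^3$ triples. ∎

**Properties of the Gaussian factors.** Standard Gaussian estimates give, with high probability,
$$d^{-3}\le\|G_n(s)\|_F\le W,\qquad \text{all singular values of }\frac{L(G_n)}{\sqrt{dr_{n-1}}}\text{ lie in }1\pm d^{-1/3}, \tag{5}$$
and $\mathbb E_s\log\|G_n(s)\|_F=\mathbb E\log\|\Gamma_n\|_F+O_W(\varepsilon)$. For each of the few deterministic values $K\le\varepsilon^{-4}$ used below, Lemmas 1 and 6 give
$$\mathbb P_\omega(G_\omega\text{ is not }K\text{-regular}\mid\omega_n=s)\lesssim K^{-1/2}\quad\text{for all }n,s. \tag{6}$$

Let $z(\Gamma)$ be $\log|\Gamma_{1:N}|$ clipped to $[-W^3,W^3]$. Taking $K=\varepsilon^{-4}$ in (6), and using Lemma 1(a) at the regular positions, we obtain
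$$\mathbb E_\omega[(z_\omega-z(G_\omega))^2\mid\omega_n=s]\lesssim\varepsilon^2. \tag{7}$$

Finally, conditionally on $\Gamma_n=M$,
$$\log|\Gamma_{1:N}|=\log\|\Gamma_{1:n-1}\|+\log\|\Gamma_{n+1:N}\|+\log|u^\top Mv|, \tag{8}$$
where the directions $u,v$ of the two products are independent and uniform. The two norms are products of independent $\chi_r$ variables. If $d^{-3}\le\|M\|_F\le W$, the sum (8) therefore has subexponential norm $O(W)$. Clipping changes it by at most $1/d$ in $L^2$, both under this conditioning and unconditionally.

## Appendix B: Proof of Lemma 2

**The population kernel.** Conditionally on $(\Gamma_n,\Gamma_{n+1})=(M,M')$, the mean of $\log|\Gamma_{1:N}|$ is a function of $M$, plus a function of $M'$, plus
$$\mathbb E_{u,v}\log\Big|\Big\langle\frac{M^\top u}{\|M^\top u\|},\frac{M'v}{\|M'v\|}\Big\rangle\Big|.$$
This last kernel defines the operator $P\mathcal KP'^*$. Here $\mathcal K$ has kernel $\log|\langle x,x'\rangle|$ on the unit sphere of $\mathbb R^r$, while $(Pf)(M)=\mathbb E_uf(M^\top u/\|M^\top u\|)$, and $P'$ is defined likewise.

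The kernel $|\langle x,x'\rangle|^a$ annihilates spherical harmonics of odd degree. Its eigenvalues in even degrees satisfy $\lambda_{k+2}(a)=\lambda_k(a)(a-k)/(a+k+r)$ [23]. Differentiating at $a=0$ gives the eigenvalues of $\mathcal K$:
$$\lambda_2=\frac1r,\qquad\lambda_{k+2}=-\frac{k}{k+r}\lambda_k\quad(k\ge2\text{ even}). \tag{9}$$
In particular, $|\lambda_k|\le\lambda_2/2$ for $k\ge4$.

The operator $P^*P$ commutes with rotations, so it acts on harmonics of degree $k$ as a scalar $\gamma^{(k)}$. If $M$ has one row, this scalar is one for every even $k$. Otherwise, take a harmonic $f$ of unit norm and even degree $k$, and extend it to be constant along rays. Let $a_j$ be the squared norm of its Hermite component of degree $j$. For independent uniform $u,u'$, the vectors $M^\top u$ and $M^\top u'$ are conditionally standard Gaussian with correlation $\langle u,u'\rangle$. Therefore
$$\gamma^{(k)}=\sum_ja_j\,\mathbb E\langle u,u'\rangle^j.$$
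We have $\sum_ja_j=1$, and $a_j=0$ if $j$ is odd or $j<k$. Thus $\gamma^{(k)}\le3/(r(r+2))$ for $k\ge4$. For $k=2$, correlating $f$ with the quadratic polynomial $\|x\|^2f(x)$ gives $a_2\ge r/(r+2)$. Hence $\gamma_r=\gamma^{(2)}\ge1/(r+2)$. In all cases $\gamma^{(k)}/\gamma^{(2)}\le3/2$ for even $k\ge4$.

Different degrees have orthogonal images under $P$, and also under $P'$. After centering in both variables, the kernel is therefore
$$\varsigma\,\langle\Psi(M),\Psi'(M')\rangle+\phi_0(M,M'),\qquad \varsigma=\frac{\sqrt{\gamma_{r_{n-1}}\gamma_{r_{n+1}}}}r\ge\frac1{r(r+2)}.$$
Here $\Psi(M)$ and $\Psi'(M')$ are $\Phi(M)$ and $\Phi(M'^\top)$ scaled to identity covariance. The operator with kernel $\phi_0$ has norm at most $3\varsigma/4$. It annihilates the coordinates of $\Psi$ and $\Psi'$ on the respective sides.

**The singular vectors.** Repeat the centering with $z(\Gamma)$ in place of $\log|\Gamma_{1:N}|$. This replaces $\phi_0$ by a kernel $\phi=O_W(1)$ at $L^2$ distance at most $1/d$. Let $V,V'\in\mathbb R^{d\times D}$ have rows $\Psi(G_n(s))/\sqrt d$ and $\Psi'(G_{n+1}(s))/\sqrt d$, and put $B(s,s')=\phi(G_n(s),G_{n+1}(s'))/d$. By the sampling bounds, (7) and Lemma 6, the centered matrix $A_n$ equals
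$$\varsigma VV'^\top+B+O_W(\varepsilon).$$
Lemma 6 shows that $V^\top V$ and $V'^\top V'$ are $I+O_W(\varepsilon)$. Applied first to one index and then to the other, it also gives $\|BV'\|_F+\|V^\top B\|_F\lesssim d^{-1/6}\le\varepsilon$.

To bound $\|B\|$, apply Hoeffding's inequality in Hilbert–Schmidt norm to $\mathbb E_s\,\phi(G_n(s),\cdot)^{\otimes2}$. This operator has norm at most $(3\varsigma/4)^2+O_W(\varepsilon)$. Its norm equals that of the Gram matrix $\mathbb E[BB^\top\mid G_n]$. Conditionally on $G_n$, the matrix $BB^\top$ is a mean of $d$ i.i.d. rank-one matrices of norm $O_W(1)$. A second application gives $\|B\|\le4\varsigma/5$.

By subspace perturbation, the $D$ leading left and right singular vectors are $VQ_1+O_W(\varepsilon)$ and $V'Q_2+O_W(\varepsilon)$, with $Q_1,Q_2$ orthogonal. The corresponding singular values are all $\varsigma+O_W(\varepsilon)$, which forces $Q_2=Q_1+O_W(\varepsilon)$.

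Multiply the rows by $\sqrt{d\kappa\gamma_{r_{n-1}}}$ and $\sqrt{d\kappa\gamma_{r_{n+1}}}$, respectively, and project them onto the unit ball. Since $\|\Phi\|_F\le1$, the projection cannot increase the error. We obtain vectors $\varphi(s),\varphi'(s)\in\mathbb R^D$ that approximate $Q\Phi(G_n(s))$ and $Q\Phi(G_{n+1}(s)^\top)$ with root mean square error $O_W(\varepsilon)$. The same unknown isometry $Q:\mathbb S_0\to\mathbb R^D$ appears in both.

It remains to find $Q$ up to conjugation by an orthogonal $r\times r$ matrix. If $r=2$, every isometry of $\mathbb S_0$ is such a conjugation, so any isometric identification will do. Assume $r\ge3$.

**A nonzero third moment.** We claim that there is a weight $w$, a Lipschitz function of $\|\Phi\|_F$, such that
$$\mathbb E[w\operatorname{tr}\Phi(\Gamma_n)^3]\gtrsim1. \tag{10}$$
For $n=1$, take $w=1$, since then $\operatorname{tr}\Phi^3=(r-1)(r-2)/r^2$.

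For square $\Gamma_n$, let $\pi_k$ be its squared singular values divided by their sum. With $g$ standard Gaussian, the eigenvalues of $\Phi+I/r$ are
$$f_k=\mathbb E\frac{\pi_kg_k^2}{\sum_j\pi_jg_j^2}=\pi_k\int_0^\infty(1+2t\pi_k)^{-1}\prod_j(1+2t\pi_j)^{-1/2}\,dt.$$
The product lies between $e^{-t}$ and $(1+2t\pi_{\max})^{-1/(2\pi_{\max})}$. As $r\to\infty$, we have $\pi_{\max}\to0$ in probability, so $f_k/\pi_k\to1$ uniformly in $k$. The first three empirical moments of $r\pi_k$ tend to the Marchenko–Pastur moments $1,2,5$. Hence, in probability,
$$r^2\operatorname{tr}\Phi^3=\frac1r\sum_k(rf_k-1)^3\to1.$$
The left side is at least $-1$. By Fatou's lemma, (10) holds with $w=1$ for all $r$ above a universal constant $r_*$.

For $3\le r\le r_*$, let $x=\|\Phi\|_F^2$ and $w=(x-1/r)_+$. The inequality $\sum f_k^3\ge(\sum f_k^2)^2$ gives $\operatorname{tr}\Phi^3\ge x(x-1/r)$. Near a matrix of rank one, $x$ is close to $1-1/r>1/r$. So the expectation in (10) is positive for each of these finitely many ranks, which proves the claim.

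**Recovering matrix multiplication.** A cubic form on $\mathbb S_0$ that is invariant under conjugation is a multiple of $\operatorname{tr}A^3$. Thus $\mathbb E[w\,\Phi^{\otimes3}]=cT$, where $T(A,B,C)=\operatorname{tr}(ABC)$. Pairing with $T$ and using (10) gives $c\gtrsim1$. We compute $\mathbb E_s[w\,\varphi(s)^{\otimes3}]$ and rescale it to the known norm of $T$. By Lemma 6, the result is $Q^{\otimes3}T+O_W(\varepsilon)$.

Adjoin one coordinate for the identity matrix. For traceless $A,B$, the product $A\circ B=(AB+BA)/2$ equals $T(A,B,\cdot)+\langle A,B\rangle I/r$. We can therefore evaluate $\circ$ on all symmetric matrices, in our coordinates, with error $O_W(\varepsilon)$. With exact data, we would proceed as follows.

1. Draw a standard Gaussian symmetric matrix $A$, with eigenvalues $\mu_1>\dots>\mu_r$. The map $B\mapsto A\circ B$ has eigenvalues $(\mu_k+\mu_l)/2$. Its top unit eigenvector, signed to have positive trace, is $E=o_1o_1^\top$ for a unit vector $o_1$.
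2. The map $B\mapsto E\circ B$ has eigenvalues $1,\frac12,0$. Any orthonormal basis of its $\frac12$-eigenspace has the form $E_k=(o_1o_k^\top+o_ko_1^\top)/\sqrt2$, $2\le k\le r$, where $o_1,\dots,o_r$ are orthonormal.
3. The remaining basis elements are $o_ko_l^\top+o_lo_k^\top=4E_k\circ E_l-2\cdot\mathbf 1_{k=l}\,E$.

This determines $Q$ up to conjugation. For stability we need a gap in item 1. We have $\|A\|_F\le2r$ with probability at least $3/4$. The eigenvalue density is proportional to $\prod_{k<l}(\mu_k-\mu_l)e^{-\sum\mu_k^2/2}$. On the event $\|A\|_F\le2r$, increasing $\mu_1$ by at most $1/r$ multiplies this density by at least $e^{-3}$. Comparing 100 disjoint shifts shows that
$$\mathbb P\big(\|A\|_F\le2r,\ \mu_1-\mu_2<1/(100r)\big)\le e^3/100<1/4.$$

We draw $O(\log d)$ matrices, normalize them, and keep the one with the largest computed gap. With high probability, that gap is $\gtrsim1$. Subspace perturbation then shows that items 1–3 have error $O_W(\varepsilon)$. Expressing $\varphi$ and $\varphi'$ in the computed basis, removing traces, and dividing by $\gamma_{r_{n-1}}$ and $\gamma_{r_{n+1}}$ gives $\hat\alpha_n$ and $\hat\beta_n$. ∎

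## Appendix C: Proof of Lemma 3

Let $1<n<N$ and $M=G_n(s)$. Put $\alpha=\Phi(\Gamma_{n-1})/\gamma_{r_{n-2}}$ and $\beta=\Phi(\Gamma_{n+1}^\top)/\gamma_{r_{n+1}}$. The sampling bounds, Lemma 2, (7), Lemma 6 and the clipping estimate give, for every $s$,
$$\hat H_n(s)=H+O_W(\varepsilon),\qquad H=\mathbb E\big[\Theta(\alpha,\beta)\log|\Gamma_{1:N}|\ \big|\ \Gamma_n=M\big].$$
The mean square accuracy of Lemma 2 suffices here, because $\omega_{n-1}$ and $\omega_{n+1}$ are averaged over.

**Computing $H$.** Use the decomposition (8). The matrices $\mathbb E\alpha$ and $\mathbb E[\alpha\log\|\Gamma_{1:n-1}\|]$ are traceless and rotation invariant, so they vanish. The same holds on the right. By independence, the first two terms of (8) contribute nothing to $H$.

By equivariance, $\mathbb E[\alpha\mid u]$ is a constant multiple of $Y(u)$. Since $\mathbb E[Y(u)\mid\Gamma_{n-1}]=\Phi(\Gamma_{n-1})$, we have $\mathbb E\langle\alpha,Y(u)\rangle=\kappa D=\mathbb E\|Y(u)\|_F^2$. The multiple is therefore one. Likewise, $\mathbb E[\beta\mid v]=Y(v)$. By (9), $\mathbb E_v[Y(v)\log|\langle x,v\rangle|]=Y(x)/r$. Consequently
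$$rH=\mathbb E_u[uu^\top\otimes Y(M^\top u)]+\mathbb E_v[Y(Mv)\otimes vv^\top].$$
Evaluated at a matrix $Z$, this quadratic form is $2(r-1)r^{-2}\|Z\|_F^2-\mathcal Q(Z)$, where
$$\mathcal Q(Z)=\mathbb E_u\operatorname{dist}^2(Z^\top u,\mathbb RM^\top u)+\mathbb E_v\operatorname{dist}^2(Zv,\mathbb RMv).$$
The form $\mathcal Q$ is positive semidefinite and vanishes at $M$, so $M$ is a top eigenvector of $H$.

**The spectral gap.** Normalize so that $\|M\|_F=1$. For $\|x'\|\le1$, we have $\operatorname{dist}^2(x,\mathbb Rx')\ge\|x\|^2\|x'\|^2-\langle x,x'\rangle^2$. Also,
$$\mathbb E(u^\top Au)(u^\top Bu)=\frac{\operatorname{tr}A\operatorname{tr}B+\operatorname{tr}AB+\operatorname{tr}AB^\top}{r(r+2)}.$$
Applying these facts to both terms of $\mathcal Q$ yields
$$\begin{aligned}r(r+2)\,\mathcal Q(Z)\ge{}&2\big(\|Z\|_F^2-\langle Z,M\rangle^2\big)+\big(\|M^\top Z\|_F^2-\operatorname{tr}[(M^\top Z)^2]\big)\\&+\big(\|ZM^\top\|_F^2-\operatorname{tr}[(ZM^\top)^2]\big).\end{aligned}$$
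The last two brackets are nonnegative. Thus $H$ has gap at least $\kappa/r$, whatever the condition number of $M$.

For $n=1$ and $n=N$, the same computation gives $H=Y(M^\top)/r$ and $H=Y(M)/r$, respectively, with gap $1/r$. Subspace perturbation completes the proof. ∎

## Appendix D: Proof of Lemma 4

By Lemma 3 and (1), there are signs $\epsilon_n(s)$ such that
$$X_n^\star(s)=\epsilon_n(s)\|G_n(s)\|_F\,\big(U_n(s)+O_W(\varepsilon)\big).$$
By Lemma 1(a), every accepted position satisfies
$$x_\omega=\big(1+O_W(\varepsilon^{1/2})\big)\prod_n\epsilon_n(\omega_n)\|G_n(\omega_n)\|_F. \tag{11}$$
The same lemma shows that $\omega$ is accepted whenever $G_\omega$ is $\varepsilon^{-1/2}$-regular. By (6), the probability of rejection, conditionally on any one index, is at most some $p\lesssim\varepsilon^{1/4}$. In particular, $Np\le1/2$.

**Norms.** By (5), all $\log\|G_n(s)\|_F$ are $O_W(1)$. Hence (11) and the sampling bounds give
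$$h_n(s)=\log\|G_n(s)\|_F+\sum_{k\ne n}\mathbb E_{s'}\log\|G_k(s')\|_F+O_W(\varepsilon^{1/4}).$$
Subtracting the mean over $s$ proves the claim about $\tau_n(s)$.

**Signs.** By (11), $\epsilon$ solves (3). Consider another assignment $\epsilon_n(s)\iota_n(s)$. Let $k_n\le d/2$ be the number of minority signs of $\iota_n$, and let $k=\max_nk_n$. We bound the probability that a random position is accepted and violates this assignment.

Suppose first that the majority signs have product $+1$ and $k\ge1$. A position is violating with probability $\frac12(1-\prod_n(1-2k_n/d))\ge k/d$. Each such position contains a minority index, so the rejected ones among them have total probability at most $Npk/d\le k/(2d)$.

If the majority signs have product $-1$, a position is violating with probability at least $1/2$, and rejected with probability at most $1/4$.

In both cases, one sample excludes the assignment with probability at least $\bar k/(2d)$, where $\bar k=\max(k,1)$. There are at most $(4d)^{N\bar k}$ assignments for each $k$. Since $m/d\ge\varepsilon^{-2}$, a union bound excludes them all with high probability.

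Hence $\hat\epsilon_n=c_n\epsilon_n$ for constant signs with $\prod_nc_n=1$. These are absorbed by multiplying $O_n$ by $c_1\cdots c_n$. ∎

## Appendix E: Proof of Lemma 5

Rotation invariance and Lemma 6 give, for all square matrices $A$ of the appropriate size,
$$\mathbb E_s[\bar G_n(s)^\top A\,\bar G_n(s)]=\frac{\operatorname{tr}A}{r_{n-1}r_n}I+O_W(\varepsilon\|A\|). \tag{12}$$

**Lower bound for the population Jacobian.** Fix a direction $\delta$. At a position $\omega$, abbreviate $\bar G_n=\bar G_n(\omega_n)$ and $\delta_n=\delta_n(\omega_n)$. Put
$$p_n=\bar G_{1:n}^\top,\qquad q_n=\bar G_{n+1:N},\qquad f=\bar G_{1:N},\qquad\Delta=\sum_n\|\delta_n\|_F.$$
A dot denotes the derivative at $\bar G$ in direction $\delta$. Thus
$$\dot f=\dot p_{n-1}^\top\bar G_nq_n+p_{n-1}^\top\delta_nq_n+p_{n-1}^\top\bar G_n\dot q_n.$$
Let $\nu_n^2=\mathbb E_s\|\delta_n(s)\|_F^2$ and $g_n=\mathbb E_s\bar G_n(s)^\top\delta_n(s)$. Define
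$$\mathcal E^2=\mathbb E_\omega\big[\mathbf 1\{G_\omega\text{ is }K_0\text{-regular}\}(\dot f/f)^2\big]+\sum_{n<N}\|g_n\|_F^2.$$
We show that, for a suitable $K_0\lesssim1$,
$$\|\delta\|\lesssim\mathcal E\quad\text{for all }\delta. \tag{13}$$

By Lemma 1(b), choose $K_1\lesssim1$ such that $\Gamma$ is $K_1$-regular with probability at least $1/2$. Define the weights
$$a_k=\frac{\mathbf 1\{(\bar G_1,\dots,\bar G_k)\text{ is }K_1\text{-regular}\}}{\|p_k\|},\qquad b_k=\frac{\mathbf 1\{(\bar G_{k+1},\dots,\bar G_N)\text{ is }K_1\text{-regular}\}}{\|q_k\|},$$
with $a_{-1}=a_0=b_N=1$, and set $w_n=a_{n-2}b_n$. By regularity,
$$a_k\|\dot p_k\|\le K_1\sum_{j\le k}\|\delta_j\|_F,\qquad b_k\|\dot q_k\|\le K_1\sum_{j>k}\|\delta_j\|_F.$$
The test function $t_n=w_np_{n-1}^\top\delta_nq_n$ and the weight $w_n$ therefore satisfy
$$|t_n|\le\Delta,\qquad|w_nf|\le1,\qquad|w_n\dot f|\le K_1\Delta.$$
At $K_0$-regular positions, use $|t_nw_n\dot f|\le\Delta|\dot f/f|$. At the others, use $|t_nw_n\dot f|\le K_1N\sum_j\|\delta_j\|_F^2$ together with (6). This gives
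$$\mathbb E_\omega[t_nw_n\dot f]\lesssim\|\delta\|\mathcal E+K_0^{-1/2}\|\delta\|^2, \tag{14}$$
with an implied factor that does not depend on $K_0$.

For a lower bound, the independence of the indices before, at and after $n$ gives
$$\mathbb E_\omega[t_nw_n\dot f]=\mathbb E_s\operatorname{tr}\big(\delta_n^\top A\,\delta_nB+\delta_n^\top A'\,\bar G_nB+\delta_n^\top A\,\bar G_nB'\big), \tag{15}$$
where
$$A=\mathbb E_\omega[a_{n-2}^2p_{n-1}p_{n-1}^\top],\qquad A'=\mathbb E_\omega[a_{n-2}^2p_{n-1}\dot p_{n-1}^\top],$$
$$B=\mathbb E_\omega[b_n^2q_nq_n^\top],\qquad B'=\mathbb E_\omega[b_n^2\dot q_nq_n^\top].$$

Regularity of a prefix is unchanged when its last matrix is rotated on the right. By Lemma 6, $\mathbb E_\omega[a_k^2p_kp_k^\top]$ therefore has the form $cI+O_W(\varepsilon)$ with $1/(2r)\le c\le1$. The same holds for $B$ by symmetry, and for $A$ by (12).

We have $\|B'\|\lesssim\|\delta\|$. For $n=1$, we have $A'=0$. For $n\ge2$, substitute $\dot p_{n-1}^\top=\dot p_{n-2}^\top\bar G_{n-1}+p_{n-2}^\top\delta_{n-1}$ and use (12) to obtain
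$$A'=\mu I+O_W(\|g_{n-1}\|_F+\varepsilon\|\delta\|),\qquad|\mu|\lesssim\|\delta\|.$$

The first term of (15) is thus at least $\nu_n^2/(4r^2)-O_W(\varepsilon\|\delta\|^2)$. In the other two terms, replace $A$, $A'$ and $B$ by their scalar parts. They then become multiples of $\operatorname{tr}g_n$ and $\operatorname{tr}(g_n^\top B')$. For $n<N$, both terms are therefore $O_W(\|\delta\|\mathcal E+\varepsilon\|\delta\|^2)$. Combining this with (14),
$$\nu_n^2\lesssim\|\delta\|\mathcal E+(K_0^{-1/2}+\varepsilon)\|\delta\|^2. \tag{16}$$

For $n=N$, we have $B'=0$ and $\|A'\|\lesssim\sum_{k<N}\nu_k$. So (16) holds with the extra term $\nu_N\sum_{k<N}\nu_k$. The arithmetic–geometric mean inequality and the cases $n<N$ remove this term.

Sum (16) over $n$, and take $K_0$ to be a sufficiently large fixed power of $W$. For large $c_0$, the last term is absorbed into the left side. This proves (13).

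**Proof of (b).** Define
$$J\delta=\big((\dot f(\omega)/(\sqrt m\,f(\omega)))_{\omega\in\Omega},\ (g_n)_{n<N}\big).$$
By Lemmas 1 and 4, $\Omega$ contains every sample at which $G_\omega$ is $K_0$-regular, and $G_\omega$ is $4K_0$-regular throughout $\Omega$. In particular, $|\dot f/f|\le4K_0\Delta$ on $\Omega$. Each index occurs at most $2m/d$ times in the batch, so $\frac1m\sum_\omega\Delta^2\le2N\|\delta\|^2$. It follows that $\|J\|\lesssim1$.

At $K_0$-regular positions, the functional $\delta\mapsto\dot f/f$ has squared norm at most $K_0^2Nd$. Its second moment operator, restricted to these positions, has norm at most $K_0^2N$. By Bernstein's inequality, the empirical second moment is within $O_W(\varepsilon)$ of it. Hence (13) gives $\|J\delta\|\gtrsim\|\delta\|$.

Every $\theta\in\mathcal B$ has slices within $2\rho$ of $\bar G$. Apply Lemma 1(a) to its prefixes and suffixes, and to $\theta^{(0)}(\omega)$. For $\omega\in\Omega$, the coordinates of $F'(\theta)\delta$ and $J\delta$ then differ by $O_W(\rho\Delta/\sqrt m)$. The second blocks differ by at most $\rho\|\delta\|$. Thus $\|F'(\theta)-J\|\lesssim\rho$. None of the implied factors depends on $b$, so a sufficiently large fixed power $b$ of $W$ proves (b).

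**Proof of (a).** The slices $\bar\theta_n(s)=X_n^\star(s)/\tau_n(s)$ are within $O_W(\varepsilon^{1/4})$ of both $\theta_n^{(0)}(s)$ and $\bar G_n(s)$. Let $P_n=\mathbb E_s\theta_n^{(0)}(s)^\top\theta_n^{(0)}(s)$ and $S_0=S_N=1$. Define
$$S_n=P_n^{-1}\mathbb E_s\big[\theta_n^{(0)}(s)^\top S_{n-1}\bar\theta_n(s)\big]\qquad(1\le n<N).$$
By (12), both $P_n$ and $\mathbb E_s\bar\theta_n(s)^\top\bar\theta_n(s)$ equal $I/r+O_W(\varepsilon^{1/4})$. The Cauchy–Schwarz inequality gives
$$\|S_n-I\|\le(1+\zeta)\|S_{n-1}-I\|+\zeta,\qquad\zeta\lesssim\varepsilon^{1/4}.$$
Since $N\zeta\le1$, all $S_n$ are $I+O_W(\varepsilon^{1/4})$.

Set $\theta_n^\star(s)=S_{n-1}\bar\theta_n(s)S_n^{-1}$. Then $[\tau\theta^\star]=\mathcal X^\star$, the second block of $F(\theta^\star)$ vanishes, and $\theta^\star\in\mathcal B$ once $c_0$ is large enough. The first block has coordinates $-\xi_\omega\theta^\star(\omega)/(\sqrt m\,\theta^{(0)}(\omega))$. By Lemma 1(a), each has absolute value at most $2\sigma/\sqrt m$. ∎
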